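\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newcommand{\E}[1]{\mathrm{E}\left[#1\right]}
\newcommand{\PP}[1]{\mathrm{P}\left(#1\right)}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dd}{\mathrm{d}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{On Balancing the Order Statistic Sub-Queues of\\ Infinite Server Queues with Batch Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An infinite server queue with Poisson arrivals of batches of size at most $k$ can be split into $k$ sub-queues by sending the $i$th shortest job of each batch to the $i$th sub-queue. We ask how much one must know about the service distribution in order to balance these sub-queues through the choice of batch sizes. Service durations are i.i.d.\ with finite positive mean. If their distribution $G$ is known, exactly one batch size distribution gives all the sub-queues the same steady-state law, and we find it explicitly. When $G$ has a density and $\log G$ is integrable, it approaches Zipf's law in total variation as $k\to\infty$. If $G$ is unknown, we solve three minimax problems exactly for every $k$. The best guaranteed ratio of the heaviest load to the lightest is $\frac12(1+\sqrt{1+4kH_{k-1}})$, where $H_n$ is the $n$th harmonic number. The best guaranteed ratio of the lightest load to the average is $k/(2k-1)$. That of the average to the heaviest is given by a recursion and equals $\frac12+(\kappa+o(1))/\sqrt{k}$, with an explicit $\kappa\approx0.34$. Finally, when $G$ has support $[0,1]$, a feedback rule that does not use $G$ keeps the amounts of work sent to the sub-queues within $O(\log k)$ of each other forever, and no rule achieves a smaller order.
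\end{abstract}

\section{Introduction}

Infinite server queues with batch arrivals have been studied since the 1960s, with early work by Shanbhag \cite{shanbhag} and by Brown and Ross \cite{brownross}. Most of this literature concerns the total number in system. Daw and Pender \cite{dp} analyzed this total by sorting each batch and sending its $i$th shortest job to an $i$th sub-queue. They showed in this way that the steady-state number in system is a sum of independent scaled Poisson random variables. Daw, Fralix, and Pender \cite{dfp} later extended that decomposition to time-varying systems with dependent service.

When batch sizes are random, sorting creates two opposing biases. A sub-queue of low rank receives a job from almost every batch, but those jobs are short. A sub-queue of high rank receives long jobs, but only from large batches. In Section 3.3 of \cite{dp}, Daw and Pender derive the linear system that a batch size distribution on $\{1,\dots,k\}$ must satisfy for these biases to cancel, and they work out the case $k=2$. They do not address whether the solution is a probability vector for larger $k$, and the coefficients of the system depend on the service distribution. In this paper we ask \emph{how much one needs to know about the service distribution in order to balance the sub-queues}. We have not found this question in the literature.

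The question has a practical reading. Dispatching by job size keeps short jobs away from long ones, and the size-interval policy of Harchol-Balter, Crovella, and Murta \cite{sita} computes its cutoffs from the job size distribution so that all servers have equal load. Dispatching by rank within a batch needs only comparisons between jobs, and the batch sizes take the place of the cutoffs. Our results show what is lost when those sizes must be chosen without the distribution.

For known service distributions our method is to connect the problem to the regenerative composition structures of Gnedin and Pitman \cite{gp,gp2}. For exponential service this connection leads to the harmonic descent chain \cite{ajl,iksanov,svihla}. We indicate the overlap with those works where it occurs. For unknown service distributions we use a comparison argument from dynamic programming and Schmidt's theorem on irregularities of distribution \cite{schmidt}.

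\subsection{Main Contributions of Paper}

For i.i.d.\ service durations with distribution $G$ of finite positive mean, and $k\ge2$ sub-queues, we prove the following.

\begin{enumerate}[i)]
\item Every $G$ has exactly one balancing batch size distribution. Its weights are the probabilities for the number of empty sub-queues in the \emph{unsorted} system, integrated over the arrival rate.
\item We characterize the $G$ for which this distribution approaches Zipf's law in Kolmogorov distance as $k\to\infty$. If $G$ has an absolutely continuous component and $\log G$ is integrable, the convergence holds in total variation.
\item For each of three measures of balance, we find the unique batch size distribution with the best worst case over $G$. The lightest load can be kept above half the average, or the heaviest below twice the average, but the best possible guarantee for the ratio of heaviest to lightest is asymptotic to $\sqrt{k\log k}$.
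\item If batch sizes may depend on the work already dispatched, a binary search rule balances the long-run work without knowledge of $G$. When $G$ has support $[0,1]$ its imbalance is always $O(\log k)$, and this order is optimal.
\end{enumerate}

\subsection{Organization of Paper}

Section~\ref{known} treats known service distributions and Section~\ref{unknown} treats unknown ones. Each begins with an outline of its contents. Section~\ref{conc} concludes and lists some open questions.

\section{Known Service Distributions}\label{known}

We prove existence and uniqueness of the balancing distribution in Subsection~\ref{existSub}, identify it in Subsection~\ref{unsortedSub}, and let the number of sub-queues grow in Subsection~\ref{zipfSub}.

Throughout the paper $k\ge2$, and a \emph{service distribution} is the distribution function $G$ of a random variable $S\ge0$ with $0<\E{S}<\infty$. Batches of size $j\in\{1,\dots,k\}$ arrive in independent Poisson streams with rates $x_j$. Equivalently, $x=\lambda p$ for an arrival rate $\lambda$ and a batch size distribution $p$. Service durations are i.i.d.\ with distribution $G$ and independent of the arrivals. We write $S_{(i,j)}$ for the $i$th smallest of $j$ durations.

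The $i$th shortest job of each batch goes to sub-queue $i$, which is therefore an $M/G/\infty$ queue. Its steady-state number in system $Q_i$ is Poisson (see \cite{emw}), with mean
\begin{equation}\label{load}
L_i(x,G)=\sum_{j=i}^k x_j\E{S_{(i,j)}}.
\end{equation}
We call $L_i$ the \emph{load} of sub-queue $i$. The average load is
\begin{equation}\label{avg}
\bar L(x,G)=\frac1k\sum_{i=1}^kL_i(x,G)=\frac{\E{S}}{k}\sum_{j=1}^k jx_j .
\end{equation}
We say that $p$ is \emph{balancing} if $Q_1,\dots,Q_k$ have the same distribution, that is, if $L_1=\dots=L_k$. This property does not depend on $\lambda$.

\subsection{Existence and Uniqueness of the Balancing Distribution}\label{existSub}

For $s>0$ let
\[
\Phi(s)=\int_0^\infty\left(1-G(t)^s\right)\dd t ,
\]
so that $\Phi(j)=\E{S_{(j,j)}}$ for positive integers $j$. Non-negativity of the solution to the balance equations becomes visible when each sub-queue is compared with its neighbor.

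\begin{proposition}\label{exist}
For every service distribution, the equations $L_1=\dots=L_k=1$ have a unique solution $x^{(k)}\in\mathbb{R}^k$. It is given by $x^{(k)}_k=1/\Phi(k)$ and
\begin{equation}\label{rec}
x^{(k)}_i=\frac{1}{\Phi(i)}\sum_{j=i+1}^k x^{(k)}_j\,\E{S_{(i+1,j)}-S_{(i,j)}},\qquad 1\le i<k .
\end{equation}
Hence there is exactly one balancing distribution $p^{(k)}$, and it is proportional to $x^{(k)}$.
\end{proposition}

\begin{proof}
The system is triangular with positive diagonal entries $\Phi(i)$. Its last equation gives $x_k^{(k)}$, and $L_i=L_{i+1}$ rearranges to \eqref{rec}. By backward induction all coordinates are non-negative. The common load of a balancing distribution is positive by \eqref{avg}, so any such distribution is a multiple of $x^{(k)}$.
\end{proof}

\subsection{A Representation through the Unsorted Sub-Queues}\label{unsortedSub}

Daw and Pender also consider a second splitting, in which every batch has size $k$ and one job goes to each sub-queue without sorting. Let $I_\lambda$ be the steady-state number of empty sub-queues in this unsorted system at arrival rate $\lambda$. This variable solves the balancing problem for the sorted system.

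\begin{theorem}\label{dual}
For every service distribution and $1\le j\le k$,
\begin{equation}\label{formula}
x^{(k)}_j=\int_0^\infty\PP{I_\lambda=j}\dd\lambda
=\binom kj\sum_{r=0}^{k-j}\binom{k-j}{r}\frac{(-1)^r}{\Phi(j+r)} .
\end{equation}
\end{theorem}

\begin{proof}
We construct the unsorted system for all arrival rates at once. Take a unit rate Poisson process of points $(u,t)\in(0,\infty)^2$, and mark each point with $k$ independent durations $S_1,\dots,S_k$. The points with $u\le\lambda$ represent the past batches of the system with rate $\lambda$, and $t$ is the age of the batch. A point occupies sub-queue $l$ if $S_l>t$.

Points that occupy at least one sub-queue occur along the $u$ axis at the finite rate $\Phi(k)$, and the sets they occupy are i.i.d.\ and exchangeable. Thus $(I_\lambda)_{\lambda\ge0}$ is a non-increasing Markov chain that starts at $k$ and is absorbed at $0$. Suppose that $j$ sub-queues are empty and $1\le i\le j$. A new point leaves fewer than $i$ of them empty exactly when the $i$th smallest of the corresponding $j$ marks exceeds $t$. The chain therefore jumps from $j$ into $\{0,\dots,i-1\}$ at rate $\int_0^\infty \mathrm{P}(S_{(i,j)}>t)\,\dd t=\E{S_{(i,j)}}$. It enters this set exactly once, so
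\[
1=\sum_{j=i}^k\E{S_{(i,j)}}\int_0^\infty\PP{I_\lambda=j}\dd\lambda .
\]
Proposition~\ref{exist} now gives the first equality.

Next let $X_\lambda=-\sum_{(u,t):\,u\le\lambda}\log G(t)\in[0,\infty]$. This is a possibly killed subordinator. Its L\'evy measure $\nu$ is the image under $-\log G$ of Lebesgue measure on $\{t>0:G(t)<1\}$, and Campbell's formula gives $\E{e^{-sX_\lambda}}=e^{-\lambda\Phi(s)}$. Its potential measure $U(\dd y)=\int_0^\infty\PP{X_\lambda\in\dd y}\dd\lambda$ on $[0,\infty)$ thus has Laplace transform $1/\Phi(s)$. Given the unmarked points, the sub-queues are empty independently, each with probability $e^{-X_\lambda}$. Writing $b_j(v)=\binom kjv^j(1-v)^{k-j}$, we obtain
\begin{equation}\label{mix}
x^{(k)}_j=\int_{[0,\infty)}b_j(e^{-y})\,U(\dd y).
\end{equation}
Expanding $(1-e^{-y})^{k-j}$ gives the second equality.
\end{proof}

The jump chain of $I_\lambda$ is the chain of a regenerative composition \cite[Theorem 5.2]{gp}. Once this is recognized, the second equality in \eqref{formula} is a form of the Green matrix formula in \cite[Theorem 9.2]{gp}. The link between expected maxima and L\'evy--Khintchine representations is developed by Papadatos \cite{papadatos}.

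\begin{remark}
For uniform service on $[0,1]$ we have $1/\Phi(s)=1+1/s$, so $U$ is Lebesgue measure plus a unit atom at zero. Since $\int_0^\infty b_j(e^{-y})\dd y=1/j$, the balancing weights are
\[
1,\ \tfrac12,\ \dots,\ \tfrac1{k-1},\ 1+\tfrac1k .
\]
For Pareto service with $\PP{S>t}=t^{-\alpha}$ on $t\ge1$ and $\alpha>1$, we have $\Phi(j)=j!\,\Gamma(1-1/\alpha)/\Gamma(j+1-1/\alpha)$. Hence $1/\Phi(j)=\E{V^j}$ for $V\sim\mathrm{Beta}(1-1/\alpha,1/\alpha)$, and the balancing batch size is $\Bin(k,V)$ conditioned to be positive.
\end{remark}

\subsection{Limiting Results for Many Sub-Queues}\label{zipfSub}

The harmonic weights in the uniform example are typical. \emph{Zipf's law} on $\{1,\dots,k\}$ gives mass $1/(jH_k)$ to $j$, where $H_k=\sum_{j=1}^k1/j$. Whether the balancing distribution approaches it depends on
\[
m(y)=\int_0^\infty\min\{y,-\log G(t)\}\,\dd t,\qquad m=-\int_0^\infty\log G(t)\,\dd t .
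\]
Because $\E{S}<\infty$, finiteness of $m$ depends only on $G$ near zero. It holds for the gamma, Weibull, and lognormal distributions, and it fails in the Pareto example above.

Here and in Subsection~\ref{heavySub} we let $\tau_i$ be the $i$th largest of $k$ independent standard exponential variables. Then $\PP{\tau_i\ge y}=\PP{\Bin(k,e^{-y})\ge i}$. Moreover, $\tau_i$ is a sum of independent exponential variables with rates $i,\dots,k$, so its mean and variance are
\begin{equation}\label{tau}
h_i=\sum_{l=i}^k\frac1l,\qquad\sigma_i^2=\sum_{l=i}^k\frac1{l^2}\le\frac2i .
\end{equation}

\begin{theorem}\label{zipf}
Fix a service distribution $G$ and let $k\to\infty$.
\begin{enumerate}[i)]
\item We have $\max_i\big|\sum_{j\ge i}\big(p_j^{(k)}-\frac1{jH_k}\big)\big|\to0$ if and only if $m(y)$ is slowly varying at infinity. In particular, this holds when $m<\infty$.
\item If $m<\infty$ and $G$ has a nonzero absolutely continuous component, then
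\[
\sum_{j=1}^k\Big|p_j^{(k)}-\frac1{jH_k}\Big|\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
i) Write $U(y)=U([0,y])$. This function is finite, and it is subadditive by the strong Markov property. Hence $|U(y)-U(y')|\le U(1)(1+|y-y'|)$. From \eqref{mix} and \eqref{tau},
\begin{equation}\label{tails}
\sum_{j\ge i}x_j^{(k)}=\E{U(\tau_i)}=U(h_i)+O(1),
\end{equation}
uniformly in $i$ and $k$. The corresponding tail of Zipf's law is $h_i/H_k$.

Suppose first that $U(\infty)=\infty$. Then $\sum_{j\ge i}p_j^{(k)}=U(h_i)/U(H_k)+o(1)$ uniformly in $i$. Consecutive terms of $0,h_k,\dots,h_1=H_k$ differ by at most one, as do consecutive harmonic numbers. By the bound on the increments of $U$, the stated convergence is thus equivalent to $U(ay)/U(y)\to a$ uniformly in $a\in[0,1]$ as $y\to\infty$. As $U$ is monotone, this says that $U$ is regularly varying with index $1$.

By Karamata's Tauberian theorem \cite[Theorem 1.7.1]{bgt}, a non-decreasing function is regularly varying at infinity with index $\rho\ge0$ if and only if its Laplace--Stieltjes transform is regularly varying at zero with index $-\rho$. The transforms of $U(y)$ and $m(y)$ are $1/\Phi(s)$ and $\Phi(s)/s$. So $U$ has index $1$ exactly when $m(y)$ is slowly varying.

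If $U(\infty)<\infty$, then $s_0=\Phi(0+)$ is positive and $G$ vanishes on $[0,s_0)$. In this case both conditions fail. Indeed $m(y)\ge s_0y$, and for $i=\lceil\sqrt k\rceil$ we have $\E{U(\tau_i)}/\E{U(\tau_1)}\to1$ while $h_i/H_k\to1/2$.

ii) The set $A=\{t>0:0<G'(t)<\infty\}$ has positive Lebesgue measure. For every interval $J$ we have $\int_{G^{-1}(J)}G'(t)\dd t\le|J|$, and so the same holds for every Borel set $J$. It follows that the image under $G$ of Lebesgue measure on $A$ is absolutely continuous. Hence $\nu$ dominates a finite, nonzero, absolutely continuous measure $\nu_0$.

Let $F$ be the law of $X$ at an independent standard exponential time. Then $F$ has mean $m$ and $U=\sum_{n\ge1}F^{*n}$. A jump from $\nu_0$ occurs before that time with positive probability, so $F$ has a nonzero absolutely continuous component. For such $F$, Stone's decomposition (\cite{stone}, \cite[Section VI.1]{asmussen}) states that $U(\dd y)=g(y)\dd y+U_0(\dd y)$, where $U_0$ is a finite measure, $g$ is bounded, and $g(y)\to1/m$ as $y\to\infty$. Since $\sum_{j\ge1}b_j(e^{-y})\le\min\{1,ke^{-y}\}$, Equation \eqref{mix} gives
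\[
\sum_{j=1}^k\Big|x_j^{(k)}-\frac1{mj}\Big|\le U_0([0,\infty))+\int_0^\infty\min\{1,ke^{-y}\}\Big|g(y)-\frac1m\Big|\dd y=o(\log k).
\]
Normalizing both vectors completes the proof.
\end{proof}

\begin{corollary}
If $m<\infty$, then at a fixed arrival rate $\lambda$ the common load of the balanced sub-queues is asymptotic to $\lambda m/\log k$, and the mean batch size is asymptotic to $mk/(\E{S}\log k)$.
\end{corollary}

\begin{proof}
Since $\Phi(s)\sim ms$ at zero, Karamata's theorem gives $U(y)\sim y/m$. By \eqref{tails}, $\sum_jx_j^{(k)}\sim(\log k)/m$. The common load is $\lambda/\sum_jx_j^{(k)}$, and the mean batch size follows from \eqref{avg}.
\end{proof}

\begin{remark}
The behavior of a single fixed weight is known in another language. For exponential service at rate $\mu$ we have $m=\pi^2/(6\mu)$, and the jump chain of $I_\lambda$ moves from $j$ to $j-r$ with probability $1/(rH_j)$. Up to a shift this is the harmonic descent chain, and the theorem of Aldous, Janson, and Li \cite{ajl} translates to $x_j^{(k)}\to1/(mj)$. Iksanov \cite{iksanov} reproved it by renewal theory for the subordinator, which is the approach we have followed. For general subordinators of finite mean, the weights $1/(mj)$ appear in the potential function of the stationary chain in \cite{gp2}.
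\end{remark}

\section{Unknown Service Distributions}\label{unknown}

Theorem~\ref{zipf} suggests using Zipf's law when $G$ is unknown, but this does not balance the system. With $x_j=1/j$ we have $\bar L=\E{S}$, whereas $L_k=\Phi(k)/k\to0$. The explanation is that most of the work comes from batches with size of order $k$, and these are too rare to affect total variation distance.

In this section we determine what can be guaranteed instead. Subsections~\ref{lightSub} and~\ref{heavySub} find the best fixed batch size distributions for the lightest and the heaviest sub-queue. Subsection~\ref{feedSub} allows the batch sizes to depend on the past.

\subsection{Guarantees for the Lightest Sub-Queue}\label{lightSub}

We first reduce the family of all service distributions to one parameter. For $x\in\mathbb{R}^k$ and $v\in[0,1]$, let
\[
\ell_i(x,v)=\sum_{j=i}^kx_j\PP{\Bin(j,v)<i}.
\]

\begin{lemma}\label{reduce}
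A non-strict homogeneous linear inequality in $L_1(x,G),\dots,L_k(x,G),\E{S}$ holds for every service distribution if and only if it holds for $\ell_1(x,v),\dots,\ell_k(x,v),1-v$ for every $v\in[0,1)$. Furthermore,
\begin{equation}\label{ends}
\ell_i(x,0)=\sum_{j\ge i}x_j,\qquad\lim_{v\uparrow1}\frac{\ell_i(x,v)}{1-v}=ix_i .
\end{equation}
\end{lemma}

\begin{proof}
For necessity, take $\PP{S=0}=v$ and $\PP{S=1}=1-v$. For sufficiency, use $L_i(x,G)=\int_0^\infty\ell_i(x,G(t))\dd t$ and $\E{S}=\int_0^\infty(1-G(t))\dd t$. The first identity in \eqref{ends} is immediate. The second holds because $\PP{\Bin(j,v)<i}$ equals $1-v^i$ when $j=i$ and is $O((1-v)^2)$ when $j>i$.
\end{proof}

Adding a small independent exponential variable to each duration changes the loads arbitrarily little. The minimax values below are therefore unchanged if $G$ is required to have a density.

Our second lemma describes the loads under harmonic weights. Let $z_i(v)$ denote $\ell_i(x,v)$ for $x_j=1/j$.

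\begin{lemma}\label{harm}
For $1\le i\le k$ and $v\in[0,1]$,
\begin{equation}\label{zint}
z_i(v)=\int_v^1\PP{\Bin(k,u)\ge i}\frac{\dd u}u .
\end{equation}
If $x_j=1/j$ for $j<k$ and $x_k\ge1/k$, then $\ell_i(x,v)\ge\min\{\ell_1(x,v),\ell_k(x,v)\}$ for all $i$ and $v$.
\end{lemma}

\begin{proof}
We have $z_i(1)=0$. Differentiating, and decomposing according to the trial on which the $i$th success occurs,
\[
-v z_i'(v)=\sum_{j=i}^k\binom{j-1}{i-1}v^i(1-v)^{j-i}=\PP{\Bin(k,v)\ge i}.
\]
This proves \eqref{zint}. Now put $A=x_k-1/k$, so that $\ell_i(x,v)=z_i(v)+A\,\PP{\Bin(k,v)<i}$. For $0<v<1$ and $1\le i<k$,
\[
\frac{\ell_{i+1}(x,v)-\ell_i(x,v)}{b_i(v)}=A-\int_v^1\Big(\frac uv\Big)^i\Big(\frac{1-u}{1-v}\Big)^{k-i}\frac{\dd u}u .
\]
The right side decreases in $i$. Thus the sequence $\ell_i(x,v)$ never rises after it has fallen, and its minimum is at an end. The cases $v=0$ and $v=1$ follow by continuity.
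\end{proof}

As $k\to\infty$, the right side of \eqref{zint} tends to $-\log v$ for every fixed $i$. This independence of the rank is familiar from Ignatov's theorem on partial records \cite{etv}. For finite $k$ the top ranks fall short, and the next theorem shows that the best repair is to add weight to the largest batch size alone.

\begin{theorem}\label{light}
Let $p$ range over distributions on $\{1,\dots,k\}$, and let $G$ range over all service distributions.
\begin{enumerate}[i)]
\item We have
\[
\min_p\,\sup_G\,\frac{\max_iL_i(p,G)}{\min_iL_i(p,G)}=R_k:=\frac{1+\sqrt{1+4kH_{k-1}}}2 .
\]
The unique minimizer is proportional to $\big(1,\frac12,\dots,\frac1{k-1},\frac{R_k}k\big)$.
\item We have
\[
\max_p\,\inf_G\,\frac{\min_iL_i(p,G)}{\bar L(p,G)}=\frac k{2k-1}.
\]
The unique maximizer is proportional to $\big(1,\frac12,\dots,\frac1{k-1},1\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
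i) Suppose that the supremum for $p$ is $R<\infty$. Apply Lemma~\ref{reduce} to $L_1\le RL_k$ at $v=0$, and to $L_k\le RL_j$ as $v\uparrow1$. This gives $p_k\ge1/R$ and $p_j\ge kp_k/(Rj)$. Therefore
\[
1=\sum_{j=1}^kp_j\ge p_k\Big(1+\frac{kH_{k-1}}R\Big)\ge\frac1R+\frac{kH_{k-1}}{R^2},
\]
which means $R\ge R_k$. If $R=R_k$, then $p_k=1/R_k$ and $p_j=k/(R_k^2j)$ for $j<k$, which is the stated distribution.

Conversely, let $x=(1,\frac12,\dots,\frac1{k-1},\frac{R_k}k)$. Since $R_k^2=R_k+kH_{k-1}$, we have $\sum_jx_j=R_kx_k$. For $i\le j\le k$ we have $\PP{\Bin(j,v)<i}\le1-v^k$, and so
\[
\ell_i(x,v)\le R_kx_k(1-v^k)=R_k\,\ell_k(x,v).
\]
Also $1/j\le x_j\le R_k/j$ for every $j$, and $z_i\le z_1$ by \eqref{zint}. Hence
\[
\ell_i(x,v)\le R_kz_i(v)\le R_kz_1(v)\le R_k\,\ell_1(x,v).
\]
By Lemma~\ref{harm}, $\ell_i\le R_k\ell_j$ for all $i$ and $j$. Lemma~\ref{reduce} transfers this to every $G$.

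ii) Suppose that the infimum for $p$ is $\gamma>0$, and let $x$ be the multiple of $p$ with $\sum_jjx_j=k/\gamma$. By \eqref{avg}, $L_i(x,G)\ge\E{S}$ for all $i$ and $G$. Equation \eqref{ends} then gives $x_k\ge1$ and $jx_j\ge1$ for $j<k$. Thus $k/\gamma\ge2k-1$, with equality only for $x=(1,\frac12,\dots,\frac1{k-1},1)$.

For this $x$ we have $\ell_1(x,v)\ge1-v$ and $\ell_k(x,v)=1-v^k\ge1-v$. The two lemmas give $L_i(x,G)\ge\E{S}=\frac k{2k-1}\bar L(x,G)$ for all $i$ and $G$.
\end{proof}

\subsection{Guarantees for the Heaviest Sub-Queue}\label{heavySub}

We now consider the worst case \emph{efficiency}
\[
\eta(p)=\inf_G\frac{\bar L(p,G)}{\max_iL_i(p,G)} .
\]
If each sub-queue had a single server of unit speed, its traffic intensity would be $L_i$. The ratio above would then be the average utilization at the boundary of the stability region. The best distribution turns out to be greedy: starting from size $k$, it gives each batch size as much weight as the corresponding sub-queue can bear.

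\begin{theorem}\label{greedy}
For $i=k,k-1,\dots,1$, define
\begin{equation}\label{greedyrec}
p_i^*=\inf_{0\le v<1}\frac{1-v-\sum_{j=i+1}^kp_j^*\,\PP{\Bin(j,v)<i}}{1-v^i}.
\end{equation}
Then $p^*$ is a probability distribution, it is the unique maximizer of $\eta$, and
\[
\eta(p^*)=\frac1k\sum_{j=1}^kjp_j^*\ge\frac{k+1}{2k}.
\]
\end{theorem}

\begin{proof}
Call $x\in\mathbb{R}^k$ \emph{feasible} if $\ell_i(x,v)\le1-v$ for all $i$ and all $v\in[0,1)$. By Lemma~\ref{reduce}, this means that $L_i(x,G)\le\E{S}$ for all $i$ and $G$. We do not require $x\ge0$.

We have $p_k^*=1/k$. Suppose that $p^*_{i+1},\dots,p^*_k\ge0$. The sum in \eqref{greedyrec} is then at most $\ell_{i+1}(p^*,v)$, which is at most $1-v$ by the definition of $p^*_{i+1}$. Hence $p_i^*\ge0$. So $p^*$ is non-negative, and it is feasible by construction.

For $x\in\mathbb{R}^k$ write $T_i=\sum_{j\ge i}x_j$, with $T_i=0$ for $k<i\le\infty$, and write $T_i^*$ for the tails of $p^*$. Let $B=B(i,v)$ be the index of the $i$th success in independent trials with success probability $v$, with $B=\infty$ if $v=0$. Since $\PP{\Bin(j,v)<i}=\PP{B>j}$, we have
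\begin{equation}\label{bellman}
\ell_i(x,v)=T_i-\E{T_B}.
\end{equation}
The $i$th constraint therefore reads
\[
(1-v^i)T_i\le1-v+\sum_{j=i+1}^k\PP{B=j}T_j\qquad\text{for all }v\in[0,1).
\]
The right side is non-decreasing in $T_{i+1},\dots,T_k$, and $T_i^*$ is the largest value allowed when these equal $T^*_{i+1},\dots,T^*_k$. Backward induction gives
\begin{equation}\label{compare}
T_i\le T_i^*\qquad\text{for all $i$ and every feasible $x$.}
\end{equation}

The uniform distribution is feasible. To see this, form each $S_{(i,j)}$ from the first $j$ terms of one sample $S_1,\dots,S_k$. Then $S_{(i,j)}\le S_{(i+k-j,k)}$, so $\sum_{j=i}^kS_{(i,j)}\le S_1+\dots+S_k$. Hence
\begin{equation}\label{wdef}
T_i^*\ge w_i:=\frac{(k+1-i)^+}k .
\end{equation}
In particular $T_1^*\ge1$, and the constraint at $v=0$ gives $T_1^*\le1$. Thus $p^*$ is a probability distribution.

Finally, for any distribution $p$ let $C=\sup_{i,G}L_i(p,G)/\E{S}\in(0,k]$. Then $x=p/C$ is feasible, and \eqref{avg} gives $\eta(p)=\frac1k\sum_jjx_j=\frac1k\sum_iT_i$. By \eqref{compare} this is at most $\frac1k\sum_iT_i^*$, with equality only if $x=p^*$ and so $p=p^*$. Feasibility of $p^*$ shows that it attains this value. The stated lower bound follows from \eqref{wdef}.
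\end{proof}

The comparison \eqref{compare} also yields the asymptotics to second order. Let $Z$ be standard normal with density $\varphi$, and define $q_a$ by $\PP{Z>q_a}=a$. For $0<a<1$ put
\begin{equation}\label{psi}
\psi(a)=\sqrt{\frac{1-a}a}\;\min_{r\in\mathbb{R}}\left\{ar+\E{(Z-r)^+}\right\}=\sqrt{\frac{1-a}a}\;\varphi(q_a).
\end{equation}
The second equality holds because the convex function in braces is minimized at $r=q_a$, and $\E{(Z-r)^+}=\varphi(r)-r\PP{Z>r}$.

\begin{theorem}\label{second}
For each $a\in(0,1)$, as $k\to\infty$,
\[
\sum_{j\ge ak}p_j^*=1-a+\frac{\psi(a)+o(1)}{\sqrt k}.
\]
In particular, the optimal batch size divided by $k$ converges in distribution to the uniform law on $[0,1]$. Moreover,
\[
\max_p\eta(p)=\frac12+\frac{\kappa+o(1)}{\sqrt k},\qquad\kappa=\int_0^1\psi(a)\,\dd a\approx0.34 .
\]
\end{theorem}

\begin{proof}
Let $f_k(a)=\sqrt k\,(T_i^*-w_i)$ with $i=\lceil ak\rceil$. Then $f_k\ge0$ and
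\[
\eta(p^*)=\frac{k+1}{2k}+\frac1{\sqrt k}\int_0^1f_k(a)\,\dd a .
\]
It suffices to show that $f_k\to\psi$ pointwise and that the $f_k$ have a common integrable bound.

\emph{Upper bound.} Feasibility and \eqref{ends} give $p_j^*\le1/j$. Take $v=e^{-s}$ with $s>0$. By \eqref{bellman} and \eqref{zint},
\[
T_i^*\le1-v+\sum_{j=i}^k\frac{\PP{B\le j}}j=1-v+z_i(0)-z_i(v)=1-e^{-s}+\E{(\tau_i-s)^+}.
\]
Write $s=h_i+r\sigma_i$ and $\hat\tau_i=(\tau_i-h_i)/\sigma_i$. We have $e^{-h_i}\ge\prod_{l=i}^k(1-1/l)=1-w_i$ and $1-e^{-r\sigma_i}\le r\sigma_i$. Hence, whenever $h_i+r\sigma_i>0$,
\begin{equation}\label{upper}
T_i^*-w_i\le\sigma_i\left(e^{-h_i}r+\E{(\hat\tau_i-r)^+}\right).
\end{equation}
At $r=0$ the right side is at most $\sigma_i/2$. By \eqref{tau} we get $f_k(a)\le(2a)^{-1/2}$, which is integrable.

For fixed $a$ we have $e^{-h_i}\to a$ and $k\sigma_i^2\to(1-a)/a$. Lyapunov's central limit theorem gives $\hat\tau_i\Rightarrow Z$, and the expectation in \eqref{upper} converges because $\hat\tau_i$ has mean zero and unit variance. Taking $r=q_a$ yields $\limsup_kf_k(a)\le\psi(a)$.

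\emph{Lower bound.} Let $\theta\ge0$ be a Lipschitz function that vanishes outside a compact interval $J\subset(0,1)$ and satisfies $\theta<\psi$ on $J$. We claim that for large $k$ the vector with tails $w_i+k^{-1/2}\theta(i/k)$ is feasible. By \eqref{compare} the claim gives $\liminf_kf_k\ge\theta$. Since $\psi$ is positive and continuous, it then follows that $\liminf_kf_k\ge\psi$.

Now write $a=i/k$ and
\[
D=1-v-w_i+\E{w_B}=a-v-\frac1k+\frac1k\E{(k+1-B)^+}.
\]
By \eqref{bellman}, the claim is that for all $i$ and $v$,
\begin{equation}\label{need}
\sqrt k\,D\ge\theta(a)-\E{\theta(B/k)}.
\end{equation}
The uniform distribution is feasible, so $D\ge0$, and we may assume that $a\in J$. Fix $K$ larger than both $1+\max\theta$ and the Lipschitz constant of $\theta$. We distinguish three ranges of $v$.

If $v\le a-K/\sqrt k$, then $\sqrt k\,D\ge K-1\ge\theta(a)$, and \eqref{need} holds.

If $v\ge a+K/\sqrt k$, we use $\E{B}=i/v$ and drop the positive part in $D$. This gives $D\ge(1-v)(v-a)/v$, so $\sqrt k\,D\ge K(1-v)/v$. Since $B\ge i$, the right side of \eqref{need} is at most $K(\E{B}-i)/k=Ka(1-v)/v$. Again \eqref{need} holds.

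Finally, suppose that \eqref{need} fails for infinitely many $k$ at points with $|v-a|\le K/\sqrt k$. Pass to a subsequence on which $a\to\bar a\in J$ and $\sqrt k(a-v)\to y$. The variable $B$ is a sum of $i$ independent geometric variables, and its variance is $i(1-v)/v^2$. With $\varsigma^2=(1-\bar a)/\bar a$, Lyapunov's theorem gives $(k+1-B)/\sqrt k\Rightarrow\varsigma Z-y/\bar a$, with bounded second moments. Therefore
\[
\sqrt k\,D\to y+\E{(\varsigma Z-y/\bar a)^+}\ge\psi(\bar a)>\theta(\bar a),
\]
where we used \eqref{psi} with $r=y/(\bar a\varsigma)$. The right side of \eqref{need} is at most $\theta(a)$, which tends to $\theta(\bar a)$. This contradiction proves the claim.
\end{proof}

\subsection{Restoring Balance through Feedback}\label{feedSub}

A \emph{feedback rule} chooses the size of each batch from the sizes and durations of earlier batches, possibly with independent randomization, before the new durations are drawn. The sub-queues need no longer be Poisson, so here we measure balance by dispatched work. Let $W_i(n)$ be the total duration of the jobs sent to sub-queue $i$ by the first $n$ batches, and let $S_n^*$ be the longest duration in those batches. The \emph{spread} of a vector is the seminorm $\Delta(W)=\max_iW_i-\min_iW_i$.

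The \emph{binary search rule} is as follows. If $W_k\le W_1$, choose size $k$. Otherwise start from $(a,b)=(1,k)$. While $b>a+1$, let $c=\lfloor(a+b)/2\rfloor$, and move to $(a,c)$ if $W_a<W_c$ and to $(c,b)$ if not. When $b=a+1$, choose size $a$. Every pair visited in the search satisfies $W_a<W_b$.

\begin{theorem}\label{search}
Under the binary search rule, for arbitrary non-negative durations and every $n\ge1$,
\[
\Delta(W(n))\le\left(2\lceil\log_2k\rceil+1\right)S_n^* .
\]
If the durations are i.i.d.\ with any service distribution $G$, then the empirical distribution of the batch sizes converges almost surely to the balancing distribution of $G$.
\end{theorem}

\begin{proof}
The pairs that the search can visit form a fixed binary tree of depth at most $d=\lceil\log_2k\rceil$. Fix a node $(a,b)$ and consider the effect of a batch of size $j$ on $W_b-W_a$. If $j<a$ there is no change. If $j\ge b$, the difference does not decrease, because the batch is sorted. If $a\le j<b$, it decreases by one duration. In that case the search passed through $(a,b)$, so the difference was positive beforehand. By induction,
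\[
W_b(n)-W_a(n)\ge-S_n^*\qquad\text{for every node }(a,b).
\]
Similarly, $W_k-W_1$ increases only under a batch of size $k$. It then grows by at most one duration from a non-positive value, so $W_k(n)-W_1(n)\le S_n^*$.

Each of the intervals $[1,i]$ and $[i,k]$ is a concatenation of at most $d$ nodes. Summing over these nodes gives
\[
W_1(n)-dS_n^*\le W_i(n)\le W_k(n)+dS_n^*\le W_1(n)+(d+1)S_n^*,
\]
which proves the bound.

For the second statement, generate in advance an i.i.d.\ sequence of batches of each size, and use them in order as the rule requests them. Let $\hat p(n)$ be the empirical distribution of the first $n$ sizes. The strong law of large numbers gives $W_i(n)/n-L_i(\hat p(n),G)\to0$ almost surely. Since $\E{S}<\infty$, also $S_n^*/n\to0$ almost surely. Every limit point of $\hat p(n)$ is therefore balancing, and Proposition~\ref{exist} completes the proof.
\end{proof}

To show that the logarithm is necessary we use Schmidt's theorem \cite{schmidt}. It provides an absolute constant $c_0\in(0,1]$ such that for any $y_1,\dots,y_K\in[0,1)$ there are $r\le K$ and $u\in[0,1]$ with
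\begin{equation}\label{schmidtbound}
\big|\#\{l\le r:y_l<u\}-ru\big|\ge c_0\log K .
\end{equation}

\begin{theorem}\label{lower}
If $G$ has support $[0,1]$, then every feedback rule satisfies
\[
\limsup_{n\to\infty}\Delta(W(n))\ge\frac{c_0}2\log(k-1)-1\qquad\text{almost surely,}
\]
even if the rule depends on $G$.
\end{theorem}

\begin{proof}
Put $K=k-1$. Call a batch \emph{ideal} if it has size $k$ and durations $1/k,2/k,\dots,1$, or if it has size less than $k$ and all its durations equal $1$. We first show that any sequence of $4k$ ideal batches, started from $W=0$, has spread at least $c_0\log K-1$ at some time.

If fewer than $K$ of these batches have size less than $k$, then at least $3k$ have size $k$. At the end $W_k-W_1\ge3K-K=2K$, which is enough.

Otherwise let $j_1,\dots,j_K$ be the first $K$ sizes that are less than $k$, and set $y_l=(K-j_l)/K$. Just after the $r$th of these batches, if $f$ batches of size $k$ have arrived, then
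\[
W_i=\frac{fi}k+\#\{l\le r:j_l\ge i\}.
\]
For $u=(k-i)/K$ we have $i=u+(1-u)k$, and $j_l\ge i$ exactly when $y_l<u$. Hence
\[
\#\{l\le r:y_l<u\}-ru=W_i-uW_1-(1-u)W_k ,
\]
and the right side is at most $\Delta(W)$ in absolute value. Rounding an arbitrary $u\in[0,1]$ up to a multiple of $1/K$ leaves the count unchanged and changes $ru$ by at most one. So \eqref{schmidtbound} gives $\Delta(W)\ge c_0\log K-1$ for some $r$.

Now call a batch \emph{good} if each of its sorted durations is within $1/(8k)$ of the corresponding duration in the ideal batch of the same size. Since $G$ has support $[0,1]$, there is $\delta>0$ such that each batch is good with conditional probability at least $\delta$, given the past and its size. By the conditional Borel--Cantelli lemma, almost surely infinitely many disjoint blocks of $4k$ consecutive batches are entirely good.

Consider such a block starting after batch $n$. Replacing its batches by ideal ones changes each coordinate of the work added during the block by at most $1/2$, and so changes its spread by at most $1$. Thus $\Delta(W(n')-W(n))\ge c_0\log K-2$ for some $n'\in[n,n+4k]$. By the triangle inequality, one of $\Delta(W(n))$ and $\Delta(W(n'))$ is at least half of this amount.
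\end{proof}

\section{Conclusion and Final Remarks}\label{conc}

We have studied the balance of the order statistic sub-queues under three kinds of information. With knowledge of the service distribution, exact balance is always possible, and the unsorted system provides the batch size distribution that achieves it. With no information, the best guarantees are those of Theorems~\ref{light} and~\ref{greedy}. Harmonic weights with extra mass at size $k$ best protect the lightest sub-queue, while an asymptotically uniform distribution best protects the heaviest. With feedback, the long-run work can be balanced without knowing the service distribution, and for service with support $[0,1]$ the best achievable spread has order $\log k$.

Several questions remain open. One is to find the minimax values under partial information, such as a bound on the coefficient of variation. Another is the trade-off between the two guarantees relative to the average load. Theorem~\ref{light} shows that they cannot both stay bounded away from zero as $k$ grows, but we have not determined the full set of achievable pairs. The constants in Theorems~\ref{search} and~\ref{lower} also do not match. Finally, for sub-queues with finitely many servers, equal loads do not imply equal delays, and it would be interesting to know which batch sizes minimize waiting.

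\end{document}
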